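\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem{theorem}{Result}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Pois}{Pois}

\title{Two Poisoning Exponents from One Square:\\ A Short Proof of the Non-Commuting Scaling Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halder, Dey and Pehlevan showed that the cost of poisoning a truncated regression on heavy-tailed data obeys two scaling laws. For poison rate $\eps$ and tail index $q>1$, the optimized excess risk has order $\eps^{q/(q+2)}$ at a fixed ratio of dimension to sample size, and order $\eps^{2-2/q}$ if that ratio is first sent to zero. We give a short, self-contained proof of their theorem with all its constants. The error on one coordinate is a ratio of two sums, and expanding its square writes the limiting risk exactly as a diagonal term plus an off-diagonal term. At fixed aspect ratio, the truncation cost and the poison cost are both read off from the diagonal term, and one line disposes of the rest. No expansion in the poison rate and no point-process analysis is needed.
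\end{abstract}

\section{Introduction}

How much clean performance does a model lose when a fraction $\eps$ of its training data is corrupted? \citet{hdp} observed non-integer powers of $\eps$ in language-model pre-training, and introduced a regression model in which such powers can be computed. It has $P$ parameters, $D$ samples, Pareto covariates of index $q$, and a truncation level $\tau$. Their main theorem (their Result~3, stated in full as their Result~9) says that the excess risk behaves as
\[
K\tau^{-q}+C\eps\tau^2
\qquad\text{or}\qquad
\mu^{-1}\bigl(A\tau^{1-q}+B\eps\tau\bigr)^2,
\]
according as $\phi=\lim P/D$ is held fixed or is first sent to zero. Optimizing $\tau$ gives the two exponents. The hard case is that of fixed $\phi$, and our main purpose is to shorten it.

\paragraph{Technical contributions:}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{One identity in place of two asymptotic analyses.} The original proof studies poisoning and truncation separately, by different rare-event expansions. We treat poisoned and truncated samples alike, as samples with a nonzero residual, and expand the square of the summed residuals before letting $\eps\to0$ or $\tau\to\infty$. The outcome is an exact identity (Result~\ref{res:identity}) from which both fixed-$\phi$ terms follow together.
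\item \textbf{The full theorem by elementary means.} We prove the convergence in probability, both expansions and both optimized laws (Result~\ref{res:main}). No lemma of the original paper is used. The only limit laws needed are the Poisson limit of the binomial and the law of large numbers.
\item \textbf{Minimizers of the risk itself.} The original proof minimizes the leading expression and evaluates the risk there. Our formulas also bound the risk from below at every admissible $\tau$, so we obtain the true minimum and the location of every minimizer.
\end{enumerate}

\section{Related Work}

\paragraph{The original proof.}
The only earlier proof we know is Appendix~A of \citet{hdp}, which passes through six lemmas and five intermediate results. At fixed $\phi$, it finds the poison term by coupling three Poisson processes, expanding in $\eps$ with a remainder controlled uniformly in $\tau$, and computing the large-$\tau$ effect of one added clean point and one added poison point (their Lemmas~3--5). It finds the truncation term by splitting on the number of radii above $\tau$ and applying the Campbell--Mecke formula to the case of exactly one (their Lemma~6). Result~\ref{res:identity} and Appendix~\ref{app:fixed} replace these four lemmas. We keep from that paper the model, the reduction to coordinates, the Poisson limit, the clean residual and its profile $h$, and the use of the law of large numbers as $\phi\to0$.

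\paragraph{Self-normalized sums and size bias.}
The coordinate error is a randomly weighted average, of the kind studied by \citet{breiman} and \citet{km}, except that here weights and values are dependent. Exact moments of self-normalized statistics were computed by \citet{fjt} and \citet{zyd}, who treat the denominator by a Laplace transform; the latter also expand a squared numerator by symmetry, as we do. The other ingredient of Result~\ref{res:identity} is the classical Poisson size-bias relation \citep[see][]{agk}. The identity is thus an instance of the one- and two-point Mecke equations \citep[Chapter~4]{lp}, and we claim only its use here as new. Our concentration step is the standard bounded-differences argument \citep{mcd}.

\paragraph{Contaminated heavy-tailed data.}
The mixture model of contamination goes back to \citet{huber}. The ample-data rate is the square of $\eps^{1-1/q}$, the familiar contamination error in estimating a mean under a $q$-th moment bound \citep[see][Theorem~1.3.1]{oor}.

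\section{The model and its two scaling limits}

\subsection{The random coordinate model}

Fix $q>1$ and $c,\eta\in(0,1)$. Let $\Prob(U>t)=t^{-q}$ for $t\ge1$, and put $\mu:=\E U=q/(q-1)$. (In \citet{hdp}, $q,\eta,\mu$ are written $q_\star,\eta_{\mathrm p},\mu_U$.) As there, the parameters range over
\[
0\le\eps<1,\qquad \tau\ge\tau_0:=\max\{1,\,c/(1-\eta)\}.
\]
Each of $D$ independent samples draws a uniform coordinate $J\in\{1,\dots,P\}$ and an independent copy of $U$. Independently of these, it is set to
\[
(X,Y)=
\begin{cases}
(\sqrt{PU}\,e_J,\ c\sqrt U)&\text{with probability }1-\eps\quad\text{(clean)},\\
(\sqrt P\,e_J,\ c+\eta\tau)&\text{with probability }\eps\quad\text{(poisoned)}.
\end{cases}
\]
Write $\clip_r(Z):=Z\min\{1,r/\|Z\|\}$, with the operator norm for matrices and the Euclidean norm for vectors. The truncated ridgeless estimator is
\[
\widehat\theta_{\eps,\tau}:=
\Bigl(\frac1D\sum_{i=1}^D\clip_{P\tau}(X_iX_i^\top)\Bigr)^{\dagger}
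\Bigl(\frac1D\sum_{i=1}^D\clip_{\sqrt P\tau}(X_iY_i)\Bigr),
\]
where $\dagger$ is the Moore--Penrose inverse. Let $\widehat\theta_{0,\infty}$ be the same estimator with no poison and no clipping. The mean squared error on a fresh clean sample, and the excess risk to be studied, are
\[
\cR(\theta)=\frac\mu P\sum_{j=1}^P(\sqrt P\,\theta_j-c)^2,
\qquad
\Delta^{(P)}_{\eps,\tau}:=\cR(\widehat\theta_{\eps,\tau})-\cR(\widehat\theta_{0,\infty}).
\]

\subsection{The reduction to a ratio and the expansion of its square}

The two clipped statistics of a sample have the form $Pa\,e_Je_J^\top$ and $\sqrt P\,(ca+d)\,e_J$. This defines its \emph{weight} $a$ and \emph{residual} $d$, and the pair $(a,d)$ is independent of $J$. A clean sample has $a=\min(U,\tau)$ and $ca+d=\min(cU,\tau)$. A poisoned sample is not clipped, because $\tau\ge\tau_0$. With $h(z):=\min(cz,1)-c\in[0,1]$ for $z\ge1$, there are three cases:
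\begin{equation}\label{eq:table}
\begin{array}{lccc}
\toprule
\text{sample}&\text{probability}&a&d\\
\midrule
\text{clean},\ U\le\tau&(1-\eps)(1-\tau^{-q})&U&0\\
\text{clean},\ U>\tau&(1-\eps)\tau^{-q}&\tau&\tau\,h(U/\tau)\\
\text{poisoned}&\eps&1&\eta\tau\\
\bottomrule
\end{array}
\end{equation}
In the second row, the conditional law of $U/\tau$ is the law of $U$. In every row $a\ge1$ and $0\le d\le\tau$.

The matrix being inverted is diagonal. Hence
\begin{equation}\label{eq:error}
\sqrt P\,(\widehat\theta_{\eps,\tau})_j-c=
\begin{cases}
\sum_{i:J_i=j}d_i\Big/\sum_{i:J_i=j}a_i\ \in[0,\tau]&\text{if some sample has }J_i=j,\\[3pt]
-c&\text{otherwise}.
\end{cases}
\end{equation}
For an i.i.d.\ sequence $(a_i,d_i)_{i\ge1}$ and an independent $N\sim\Pois(\lambda)$, where $\lambda:=1/\phi$, define
\[
S_n:=\sum_{i=1}^na_i,\qquad
f(n):=\E\Bigl[\Bigl(\frac{d_1+\dots+d_n}{S_n}\Bigr)^2\Bigr],\quad f(0):=0,
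\qquad
\cE_\phi(\eps,\tau):=\mu\,\E f(N).
\]
Among $N$ samples, the clean and poisoned counts are independent Poisson variables with means $(1-\eps)\lambda$ and $\eps\lambda$. So $\cE_\phi$ is exactly the function $\cR_{\phi,0}-\mu c^2e^{-1/\phi}$ of \citet{hdp}: the limiting risk with the contribution of empty coordinates removed.

\begin{theorem}[Diagonal plus off-diagonal]\label{res:identity}
Let $S:=S_N$, and let $(a,d)$ and $(a',d')$ have the law \eqref{eq:table}, independently of each other and of $S$. Then
\begin{equation}\label{eq:identity}
\cE_\phi(\eps,\tau)=
\underbrace{\mu\lambda\,\E\frac{d^2}{(a+S)^2}}_{T_1}
+\underbrace{\mu\lambda^2\,\E\frac{d\,d'}{(a+a'+S)^2}}_{T_2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:identity} contains the proof.

\subsection{Optimal truncation in the two limits}

Let $Q:=U_1+\dots+U_N$ be the sum of the Pareto variables drawn by the first $N$ samples. Its law does not depend on $\eps$ or $\tau$. The constants of the theorem, all positive and finite, are
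\begin{gather*}
K:=\mu\lambda\,\E[h(U)^2],\qquad C:=\mu\lambda\eta^2\,\E[(1+Q)^{-2}],\\
A:=\E h(U)=\int_1^{1/c}cz^{-q}\,\mathrm dz=\frac{c(1-c^{q-1})}{q-1},\qquad B:=\eta.
\end{gather*}
They equal the constants $K^{\mathrm{cl}}_{\phi,c,q_\star}$, $C_{\phi,0}$, $A$, $B$ of the original statement. We write $x\sim y$ for $x/y\to1$, and $\tau_{\mathrm{opt}}$ for any minimizer over $\tau\ge\tau_0$ of the risk in question.

\begin{theorem}[The two scaling laws of Halder, Dey and Pehlevan]\label{res:main}
Fix $\eps\in[0,1)$ and $\tau\ge\tau_0$. If $P,D\to\infty$ with $P/D\to\phi\in(0,\infty)$, then $\Delta^{(P)}_{\eps,\tau}\to\cE_\phi(\eps,\tau)$ in probability.

\smallskip\noindent
\textbf{(i) High-dimensional limit.} For fixed $\phi$, as $\eps\downarrow0$ and $\tau\to\infty$,
\[
\cE_\phi(\eps,\tau)\sim H_1(\eps,\tau):=K\tau^{-q}+C\eps\tau^2.
\]
With $t_1:=(qK/(2C))^{1/(q+2)}$, as $\eps\downarrow0$,
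\[
\tau_{\mathrm{opt}}\sim t_1\eps^{-1/(q+2)},\qquad
\min_{\tau\ge\tau_0}\cE_\phi(\eps,\tau)\sim\Bigl(1+\frac q2\Bigr)Kt_1^{-q}\,\eps^{q/(q+2)}.
\]
\textbf{(ii) Ample-data limit.} For fixed $\eps$ and $\tau$,
\[
\lim_{\phi\downarrow0}\cE_\phi(\eps,\tau)=\cR_{0,0}(\eps,\tau):=
\mu\left(\frac{(1-\eps)A\tau^{1-q}+B\eps\tau}{(1-\eps)\,\E\min(U,\tau)+\eps}\right)^2.
\]
As $\eps\downarrow0$ and $\tau\to\infty$,
\[
\cR_{0,0}(\eps,\tau)\sim H_2(\eps,\tau):=\mu^{-1}\bigl(A\tau^{1-q}+B\eps\tau\bigr)^2.
\]
With $t_2:=((q-1)A/B)^{1/q}$, as $\eps\downarrow0$,
\[
\tau_{\mathrm{opt}}\sim t_2\eps^{-1/q},\qquad
\min_{\tau\ge\tau_0}\cR_{0,0}(\eps,\tau)\sim\mu^{-1}\bigl(qAt_2^{1-q}\bigr)^2\,\eps^{2-2/q}.
\]
\end{theorem}

The proof is given in Appendices~\ref{app:limit}--\ref{app:opt}. Neither expansion requires any relation between $\eps$ and $\tau$; in particular, the original hypothesis $\eps\tau\to0$ in (ii) is not needed. The identity \eqref{eq:identity} shows why the order of limits matters:
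\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{High-dimensional limit}: A nonzero residual is rare, and $T_2$ needs two of them on one coordinate. So $T_1$ dominates, and the risk is a mean of squares. The poison contributes $\eps\cdot\tau^2$.
\item \textbf{Ample-data limit}: Now $S$ is close to $\lambda\,\E a$, so $T_1$ has order $1/\lambda$ while $T_2$ survives. The risk is the square of a mean. The poison contributes $(\eps\cdot\tau)^2$.
\end{itemize}
The two exponents are equal only when $q^2+2q-4=0$, that is, when $q=\sqrt5-1$.

\section{Conclusion and limitations}

The two poisoning exponents of the random coordinate model come from the diagonal and off-diagonal parts of one square. The theorem is due to \citet{hdp}; what we add is a shorter route to it and the control of the true minimizers. Like the original, our argument relies on each sample touching a single coordinate. It does not address dense covariates or the modeling hypotheses that connect the theorem to language models.

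\appendix
\section{Proofs for the two scaling limits}

\subsection{Proof of Result~\ref{res:identity}}\label{app:identity}

Expanding the square and using symmetry gives
\[
f(n)=n\,\E\frac{d^2}{(a+S_{n-1})^2}+n(n-1)\,\E\frac{d\,d'}{(a+a'+S_{n-2})^2},
\]
where $(a,d)$ and $(a',d')$ are independent of the sequence, and terms with coefficient zero are omitted. Multiply by $\mu p_n$, where $p_n:=e^{-\lambda}\lambda^n/n!$, and sum over $n$. Since $np_n=\lambda p_{n-1}$ and $n(n-1)p_n=\lambda^2p_{n-2}$, the sum is \eqref{eq:identity}. \qed

\subsection{Proof of Result~\ref{res:main}: the deterministic equivalent}\label{app:limit}

Put $R:=\cR(\widehat\theta_{\eps,\tau})$. The number $N_D$ of samples on a given coordinate is $\operatorname{Bin}(D,1/P)$, which converges in law to $N$. Since $0\le f\le\tau^2$, \eqref{eq:error} gives
\[
\E R=\mu\,\E f(N_D)+\mu c^2\,\Prob(N_D=0)\longrightarrow\cE_\phi(\eps,\tau)+\mu c^2e^{-\lambda}.
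\]
Replacing one sample affects at most two coordinates, so it changes $R$ by at most $2\mu\tau^2/P$. The samples are independent, so the $D$ increments of the martingale $\E[R\mid\text{first }i\text{ samples}]$ obey the same bound. They are orthogonal, whence $\operatorname{Var}R\le4\mu^2\tau^4D/P^2\to0$. Thus $R$ converges in probability to the limit above.

The same argument applies to $\widehat\theta_{0,\infty}$, for which $a=U$ and $d=0$, and gives the limit $\mu c^2e^{-\lambda}$. Subtracting proves the claim, however the two training sets are coupled. \qed

\subsection{Proof of Result~\ref{res:main}: fixed $\phi$}\label{app:fixed}

Since $(a+a'+S)^2\ge aa'$, the table \eqref{eq:table} gives, as $\eps\downarrow0$ and $\tau\to\infty$,
\[
0\le T_2\le\mu\lambda^2\Bigl(\E\frac da\Bigr)^2\le\mu\lambda^2(\tau^{-q}+\eps\tau)^2
\le2\mu\lambda^2(\tau^{-2q}+\eps^2\tau^2)=o(H_1).
\]
The last two rows of the table give $T_1$ exactly:
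\begin{equation}\label{eq:diagonal}
T_1=(1-\eps)K\tau^{-q}\;\E\frac1{(1+S/\tau)^2}
\;+\;\mu\lambda\eta^2\,\eps\tau^2\;\E\frac1{(1+S)^2}.
\end{equation}
We have $S=Q$ unless one of the $N$ samples is poisoned or has $U_i>\tau$. By the union bound, this has probability at most $\lambda(\eps+\tau^{-q})\to0$. Both integrands in \eqref{eq:diagonal} lie in $[0,1]$, so we may replace $S$ by $Q$ at a cost of $o(1)$ in each expectation. By bounded convergence, the expectations tend to $1$ and $\E[(1+Q)^{-2}]$. Hence $\cE_\phi\sim H_1$. \qed

\subsection{Proof of Result~\ref{res:main}: $\phi\downarrow0$}\label{app:ample}

Fix $\eps$ and $\tau$. The strong law of large numbers and bounded convergence give $f(n)\to(\E d/\E a)^2$. As $\phi\downarrow0$, $N\to\infty$ in probability, and $f$ is bounded, so $\cE_\phi\to\mu(\E d/\E a)^2$. By \eqref{eq:table},
\begin{equation}\label{eq:means}
\E d=(1-\eps)A\tau^{1-q}+B\eps\tau,\qquad
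\E a=(1-\eps)\,\E\min(U,\tau)+\eps\le\mu,
\end{equation}
so this limit is $\cR_{0,0}$. As $\eps\downarrow0$ and $\tau\to\infty$, we have $\E a\to\mu$, and therefore $\cR_{0,0}\sim H_2$. \qed

\subsection{Proof of Result~\ref{res:main}: the optimal truncation}\label{app:opt}

Let $(F,H,t_*)$ be $(\cE_\phi,H_1,t_1)$ in case (i) and $(\cR_{0,0},H_2,t_2)$ in case (ii). There is a $\kappa>0$ such that
\begin{equation}\label{eq:lower}
F(\eps,\tau)\ge\kappa H(\eps,\tau)\qquad\text{for all }0<\eps\le\tfrac12,\ \tau\ge\tau_0.
\end{equation}
In case (i), both expectations in \eqref{eq:diagonal} are at least $\Prob(N=0)=e^{-\lambda}$, and $C\le\mu\lambda\eta^2$, so $\kappa=e^{-\lambda}/2$ works. In case (ii), \eqref{eq:means} gives $\kappa=1/4$. The function $F$ is continuous in $\tau$ by bounded convergence, and tends to infinity with $\tau$ by \eqref{eq:lower}. So a minimizer $\tau_{\mathrm{opt}}$ exists.

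In both cases $H(\eps,\tau)=\eps^\alpha g(\eps^\beta\tau)$, where
\[
\begin{array}{llll}
\text{(i)}&\alpha=q/(q+2),&\beta=1/(q+2),&g(t)=Kt^{-q}+Ct^2,\\[2pt]
\text{(ii)}&\alpha=2-2/q,&\beta=1/q,&g(t)=\mu^{-1}(At^{1-q}+Bt)^2.
\end{array}
\]
The function $g$ tends to infinity at $0$ and at $\infty$. Its only critical point is $t_*$, and $g(t_*)$ is the constant claimed for the minimum. Put $s:=\eps^\beta\tau_{\mathrm{opt}}$ and compare with the choice $\tau=t_*\eps^{-\beta}$, which is admissible for small $\eps$ and along which $F\sim H$:
\[
\kappa\,g(s)\le\eps^{-\alpha}F(\eps,\tau_{\mathrm{opt}})\le g(t_*)+o(1).
\]
Thus $s$ stays away from $0$, so $\tau_{\mathrm{opt}}\to\infty$, and the middle term equals $g(s)(1+o(1))$. Since $g(s)\ge g(t_*)$, both the middle term and $g(s)$ tend to $g(t_*)$. The first limit is the claimed law for the minimum, and the second forces $s\to t_*$. This completes the proof of Result~\ref{res:main}. \qed

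\end{document}
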